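\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Pc}{\mathcal P}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Single-Scenario Perspective on Distribution Cuts:\\ A Short Convergence Proof for the BiCS Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributionally robust optimization (DRO), each constraint must hold under a whole family of probability distributions. The Bilevel Cutting Set (BiCS) framework of Tian and Zeng solves such problems by generating finitely supported distributions as cuts. We give a short proof of its convergence theorem under the original hypotheses. Any two iterates are told apart by a single scenario, and the pairs of decisions that can be told apart form a compact set that misses the diagonal. Finite termination follows without uniform continuity, a packing estimate, or a reduction to one constraint. We also reprove the exactness of the finite-support oracle on unbounded sample spaces without weak convergence of measures. Finally, the same termination argument allows the compactness hypothesis on the generated scenarios to be replaced by a uniform tail condition on the data. An example shows that a pointwise tail condition is insufficient.
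\end{abstract}

\section{Introduction}

Decisions often have to be made when the distribution of the data is known only in part. Distributionally robust optimization (DRO) responds by imposing each constraint under every distribution in an ambiguity set. The resulting model has infinitely many constraints, and a natural way to solve it is to generate only those that matter. Tian and Zeng \cite{TZ} develop this idea into the Bilevel Cutting Set (BiCS) framework, in which an oracle supplies finitely supported distributions and a master problem pools their scenarios. Their main theorem \cite[Theorem~4]{TZ} states that BiCS is correct when it stops, and that it does stop under compactness and continuity hypotheses.

The purpose of this paper is to reduce that analysis to its essentials. We (i) prove the convergence theorem in full, with a one-paragraph argument for termination; (ii) give a finite-dimensional proof that the required oracle exists on unbounded sample spaces; and (iii) obtain a convergence theorem that makes no assumption on where the generated scenarios lie. No result of \cite{TZ} is used in the proofs.

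Section~\ref{sec:review} discusses the existing arguments. Section~\ref{sec:DRO} states the model and the algorithm and proves the convergence theorem. Section~\ref{sec:ext} treats items (ii) and (iii), neither of which is needed for that theorem, and Section~\ref{sec:conclusion} concludes.

\section{Review of Relevant Research}\label{sec:review}

We look first at termination proofs and then at existence proofs for worst-case distributions, before stating what is added here.

\subsection{Convergence of Cutting Methods}

Two kinds of argument are standard. The first studies a convergent subsequence of the iterates. It goes back to Kelley \cite{Kelley} and, for semi-infinite programs, to Blankenship and Falk \cite{BF}. The proof in \cite{TZ} is of this kind. It selects a constraint that is updated infinitely often, extracts a convergent subsequence, obtains a radius from uniform continuity, and sums the resulting estimates against the weights of a cut.

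The second is a packing argument: a uniform modulus of continuity keeps the iterates a fixed distance apart, and only finitely many such points fit in a bounded set. Mutapcic and Boyd \cite{MB} argue in this way for robust optimization under a Lipschitz condition. Mehrotra and Papp \cite{MP} use a similar separation estimate, based on bounded subgradients, in a method whose cuts are distributions. See also Luo and Mehrotra \cite{LM} for finite termination of an exchange method in Wasserstein DRO.

Our proof rests on closedness. The principle that a closedness property of the cuts suffices for convergence is classical; see Eaves and Zangwill \cite{EZ} and Hogan \cite{Hogan}.

\subsection{Finitely Supported Worst-Case Distributions}

By Richter's theorem \cite{Richter}, finitely many expectations can always be matched by a finitely supported distribution; see also \cite{Shapiro}. On an unbounded sample space, the remaining issue is whether the worst case is attained. Both \cite[Proposition~8]{TZ} and, for Wasserstein balls, Yue, Kuhn, and Wiesemann \cite{YKW} settle it through weak compactness and Prokhorov's theorem. The obstruction, an atom of vanishing mass that escapes to infinity, is familiar from \cite{GK,MEK}.

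\subsection{Contributions}

The termination proof in \cite{TZ} is already elementary, and ours is also a compactness argument. The simplification is to pass from a distribution to one of its atoms \emph{before} using any topology. The weights then disappear, all constraints are handled together, and no continuity estimate is needed. For the oracle, we similarly reduce to finitely many atoms before taking a limit. This replaces tightness, the Prokhorov and Portmanteau theorems, and two uniform integrability arguments by one inequality. Theorem~\ref{thm:tail} and Example~\ref{ex:tail} go beyond the results of \cite{TZ}.

\section{Standard DRO}\label{sec:DRO}

Write $[M]=\{1,\dots,M\}$. The problem is
\begin{equation}\label{eq:DRO}
\min_{\bm x\in\X}\ \bm c^\top\bm x
\qquad\text{s.t.}\qquad
\Omega_m^*(\bm x):=\sup_{\PP\in\Pc_m}\E_{\PP}[f_m(\bm a,\bm x)]\le b_m,\quad \forall m\in[M],
\end{equation}
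where $\X\subseteq\R^n$ and $f_m:\A_m\times\X\to\R$. The ambiguity set $\Pc_m$ consists of the Borel probability measures on $\A_m\subseteq\R^n$ under which given functions $g_{mt}:\A_m\to\R$ are integrable and satisfy $\E_{\PP}[g_{mt}]\le\gamma_{mt}$ for $t\in[T_m]$. We keep the standing assumption of \cite{TZ}. In this section, it serves only to make \eqref{eq:DRO} well defined.

\begin{assumption}[Regularity]\label{as:reg}
For every $m\in[M]$, the set $\Pc_m$ is nonempty, $\A_m$ is closed, and all $g_{mt}$ are lower semicontinuous. For every $\bm x\in\X$, the function $f_m(\cdot,\bm x)$ is upper semicontinuous, and its absolute value is bounded by a multiple, depending on $\bm x$, of $1+\sum_t|g_{mt}|$.
\end{assumption}

As in \cite{MP,TZ}, a point $\bm x\in\X$ is \emph{$\epsilon$-optimal} if $\Omega_m^*(\bm x)\le b_m+\epsilon$ for all $m$ and $\bm c^\top\bm x$ is at most the optimal value of \eqref{eq:DRO}.

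\subsection{The BiCS Algorithm}

Algorithm~\ref{alg:BiCS} restates the method of \cite{TZ}. We write each worst-case constraint of its master problem as a family of inequalities, one for each distribution.

\begin{algorithm}[H]
\caption{BiCS, with tolerance $\epsilon>0$}\label{alg:BiCS}
\begin{description}
\item[Step 1:] Choose finite pools $\hat A_m\subseteq\A_m$, $m\in[M]$, and set $k=1$.
\item[Step 2: Master problem.] Let $\bm x^k$ minimize $\bm c^\top\bm x$ over $\bm x\in\X$ subject to
\begin{equation}\label{eq:MP}
\E_{\PP}[f_m(\bm a,\bm x)]\le b_m
\quad\text{for all } m\in[M] \text{ and } \PP\in\Pc_m \text{ with } \operatorname{supp}\PP\subseteq\hat A_m.
\end{equation}
\item[Step 3: Subproblem.] For each $m$, obtain from an oracle a finitely supported $\PP_m^k\in\Pc_m$ with
\begin{equation}\label{eq:oracle}
\hat\Omega_m^k:=\E_{\PP_m^k}[f_m(\bm a,\bm x^k)]\ \ge\ \Omega_m^*(\bm x^k)-\epsilon/2.
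\end{equation}
If $\hat\Omega_m^k>b_m+\epsilon/2$, add $\operatorname{supp}\PP_m^k$ to $\hat A_m$.
\item[Step 4:] If $\hat\Omega_m^k\le b_m+\epsilon/2$ for all $m$, return $\bm x^k$. Otherwise increase $k$ by one and go to Step~2.
\end{description}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[Convergence of BiCS; Theorem 4 of \cite{TZ}]\label{thm:main}
Let $\epsilon>0$. Assume that \eqref{eq:DRO} has a finite optimal value, that each master problem encountered has a minimizer, and that each oracle call returns a distribution as specified in Step~3.
\begin{itemize}
\item[\textup{(i)}] If Algorithm~\ref{alg:BiCS} stops in Step~4, its output is $\epsilon$-optimal.
\item[\textup{(ii)}] Assume also that $\X$ is compact and that, for each $m$, the function $f_m$ is jointly continuous and all scenarios added to $\hat A_m$ in Step~3 lie in one compact set $\Cc_m\subseteq\A_m$. Then the algorithm stops after finitely many iterations.
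\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i): Correctness.} At termination, $\Omega_m^*(\bm x^k)\le\hat\Omega_m^k+\epsilon/2\le b_m+\epsilon$ for all $m$, and $\bm x^k$ is optimal for a relaxation of \eqref{eq:DRO}.

\medskip\noindent
\textbf{Part (ii): Termination.} The set
\begin{equation}\label{eq:D}
\D:=\bigl\{(\bm x,\bm y)\in\X\times\X:\ f_m(\bm a,\bm x)-f_m(\bm a,\bm y)\ge\epsilon/2\ \text{ for some } m\in[M],\ \bm a\in\Cc_m\bigr\}
\end{equation}
is compact, being the union over $m$ of projections of closed subsets of the compact sets $\Cc_m\times\X\times\X$. Take iterations $j<k$, and let $\PP_m^j$ be a distribution whose support was added in iteration $j$. Under it, $f_m(\cdot,\bm x^j)$ has mean above $b_m+\epsilon/2$, while $f_m(\cdot,\bm x^k)$ has mean at most $b_m$ by \eqref{eq:MP}. Their difference therefore exceeds $\epsilon/2$ at some atom, so $(\bm x^j,\bm x^k)\in\D$. An infinite run would have a cluster point $\bm z\in\X$, and $(\bm z,\bm z)$ would be a limit of such pairs. Then $(\bm z,\bm z)\in\D$, which says that $0\ge\epsilon/2$.
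\end{proof}

Part~(i) is the same observation as in \cite{TZ}. Table~\ref{tab:compare} compares Part~(ii) with the two earlier arguments, as they apply under the hypotheses of Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering\small
\caption{Comparison of termination proofs}\label{tab:compare}
\begin{tabular}{llll}
\toprule
\textbf{Ingredient} & \textbf{Proof in \cite{TZ}} & \textbf{Packing} & \textbf{Proof above}\\
\midrule
Reduction to one constraint & pigeonhole & none & none\\
Use of continuity & Heine--Cantor & Heine--Cantor & a level set is closed\\
Auxiliary constant & radius $\delta(\epsilon)$ & radius $\delta(\epsilon)$ & none\\
Treatment of a cut & sum the estimates & sum the estimates & pick one atom\\
Final step & close pair in a subsequence & count disjoint balls & cluster point\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Other distribution cuts]
Part~(ii) uses neither the optimality of $\bm x^k$, nor the accuracy of the oracle, nor the moment structure of $\Pc_m$. From the master problem it needs only that later iterates satisfy the cuts of the distributions added earlier. Hence it also covers the fixed and blockwise cuts discussed in \cite{TZ}.
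\end{remark}

\section{Extensions}\label{sec:ext}

Theorem~\ref{thm:main} takes the oracle as given and assumes that the added scenarios stay bounded. We now address both points when one moment function controls the tails. Limits as $\|\bm a\|\to\infty$ are taken within $\A_m$, and conditions on them are vacuous if $\A_m$ is bounded.

\begin{assumption}[Dominating moment]\label{as:tail}
For every $m\in[M]$, the function $g_{m1}$ is nonnegative, and as $\|\bm a\|\to\infty$,
\[
g_{m1}(\bm a)\to\infty,\qquad
\frac{g_{mt}(\bm a)}{g_{m1}(\bm a)}\to0\ \ (t\ne1),\qquad
\frac{f_m(\bm a,\bm x)}{g_{m1}(\bm a)}\to0\ \ (\bm x\in\X).
\]
\end{assumption}

Up to relabeling, this is Assumption~2 of \cite{TZ} without its requirement that the moment functions be continuous.

\subsection{Solving the Subproblem}

Fix $m$ and $\bm x$, drop the index $m$, and write $f=f_m(\cdot,\bm x)$. We begin with the classical reduction to finitely many atoms.

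\begin{lemma}[Adapted from \cite{Richter,Shapiro}]\label{lem:atoms}
Under Assumption~\ref{as:reg}, for every $\PP\in\Pc$ there is a $\QQ\in\Pc$, supported on at most $T+1$ points, with $\E_{\QQ}[f]\ge\E_{\PP}[f]$.
\end{lemma}

\noindent A proof is included in Appendix~\ref{app:atoms}.

\begin{proposition}[Exact oracle; cf.\ Proposition 8 of \cite{TZ}]\label{prop:oracle}
Under Assumptions~\ref{as:reg} and~\ref{as:tail}, the supremum $\Omega^*=\sup_{\PP\in\Pc}\E_{\PP}[f]$ is finite and is attained by a distribution supported on at most $T+1$ points.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:atoms}, there are $\QQ^r=\sum_{i=1}^{T+1}p_i^r\delta_{\bm a_i^r}\in\Pc$ with $\E_{\QQ^r}[f]\to\Omega^*\in(-\infty,+\infty]$. Pass to a subsequence along which, for each $i$, we have $p_i^r\to p_i$ and either $\bm a_i^r\to\bm a_i\in\A$ or $\|\bm a_i^r\|\to\infty$. Let $I$ be the set of indices of the first kind. Since $p_i^rg_1(\bm a_i^r)\le\gamma_1$, for $i\notin I$ and large $r$ we have
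\begin{equation}\label{eq:escape}
p_i^r\,|h(\bm a_i^r)|\ \le\ \gamma_1\frac{|h(\bm a_i^r)|}{g_1(\bm a_i^r)}\ \longrightarrow\ 0,
\qquad h\in\{1,f,g_2,\dots,g_T\}.
\end{equation}
The case $h=1$ shows that $\QQ:=\sum_{i\in I}p_i\delta_{\bm a_i}$ is a probability measure. Semicontinuity, together with \eqref{eq:escape} and, for $t=1$, the inequality $g_1\ge0$, gives
\[
\E_{\QQ}[g_t]\le\liminf_{r}\sum_{i\in I}p_i^rg_t(\bm a_i^r)\le\gamma_t,
\qquad
\E_{\QQ}[f]\ge\limsup_{r}\sum_{i\in I}p_i^rf(\bm a_i^r)=\Omega^*.
\]
Thus $\QQ\in\Pc$ attains the supremum, which is therefore finite.
\end{proof}

\subsection{Unbounded Scenario Pools}

The sets $\Cc_m$ in Theorem~\ref{thm:main} refer to the run of the algorithm, so their existence may be hard to verify in advance. They are unnecessary if the tail condition is uniform in the decision. In the proof, only the threshold in \eqref{eq:D} has to change.

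\begin{theorem}[Convergence under uniform tails]\label{thm:tail}
Let $\epsilon>0$ and let Assumptions~\ref{as:reg} and~\ref{as:tail} hold. Assume that \eqref{eq:DRO} is feasible, that $\X$ is compact, and that each $f_m$ is jointly continuous with
\begin{equation}\label{eq:uniform}
\frac{\max_{\bm x\in\X}|f_m(\bm a,\bm x)|}{g_{m1}(\bm a)}\to0\qquad\text{as }\|\bm a\|\to\infty.
\end{equation}
Then every step of Algorithm~\ref{alg:BiCS} is well defined, and every run stops after finitely many iterations with an $\epsilon$-optimal solution.
\end{theorem}

\begin{proof}
Each master problem has a minimizer, because its feasible set is a nonempty closed subset of $\X$. Proposition~\ref{prop:oracle} shows that the distributions required in Step~3 exist, and Theorem~\ref{thm:main}(i) gives correctness.

For termination, note that $\gamma_{m1}\ge0$, and let $\D'$ consist of the pairs $(\bm x,\bm y)\in\X\times\X$ such that
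\begin{equation}\label{eq:weighted}
f_m(\bm a,\bm x)-f_m(\bm a,\bm y)\ \ge\ \frac{\epsilon}{2}\cdot\frac{1+g_{m1}(\bm a)}{1+\gamma_{m1}}
\end{equation}
for some $m\in[M]$ and $\bm a\in\A_m$. For each $m$, the set of triples $(\bm a,\bm x,\bm y)$ satisfying \eqref{eq:weighted} is closed by lower semicontinuity of $g_{m1}$, and bounded by \eqref{eq:uniform}. Hence $\D'$ is compact. The right-hand side of \eqref{eq:weighted} has mean at most $\epsilon/2$ under every distribution in $\Pc_m$. For $j<k$ and $(\bm x,\bm y)=(\bm x^j,\bm x^k)$, the left-hand side has mean above $\epsilon/2$ under a distribution $\PP_m^j$ whose support was added in iteration $j$. So \eqref{eq:weighted} holds at some atom, and $(\bm x^j,\bm x^k)\in\D'$. A cluster point $\bm z$ of an infinite run would give $(\bm z,\bm z)\in\D'$. This is impossible, since the right-hand side of \eqref{eq:weighted} is positive.
\end{proof}

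\begin{example}[Pointwise tail conditions do not suffice]\label{ex:tail}
Take one constraint, with $\X=[0,1]$, $\A=[0,\infty)$, $c=-1$, $b=0$, $\Pc=\{\PP:\E_{\PP}[a]\le1\}$, and
\[
f(a,x)=a\,\max\{0,\ 1-2|ax-1|\}.
\]
The function $f$ is jointly continuous, $0\le f(a,x)\le a$, and $f(\cdot,x)$ vanishes outside a bounded set for each $x$. The point $x=0$ is feasible. Thus all hypotheses of Theorem~\ref{thm:tail} other than \eqref{eq:uniform} hold. For $x\in(0,1]$, the distribution $\PP_x=(1-x)\delta_0+x\delta_{1/x}\in\Pc$ attains $\Omega^*(x)=1$.

Let $0<\epsilon<2$, start from the pool $\{0\}$, and let the oracle return $\PP_x$ at $x$. Each pool point $a\ge1$ has positive mass under $\PP_{1/a}$, which is supported in the pool. Since $f\ge0$, the master problem excludes exactly the intervals $(\frac1{2a},\frac3{2a})$ for these points $a$. By induction, the pool in iteration $k$ is $\{0\}\cup\{2^i:0\le i\le k-2\}$, the master feasible set is $[0,2^{1-k}]$, and $x^k=2^{1-k}$. The oracle value is always $1>\epsilon/2$, so the algorithm never stops, although the oracle is exact.
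\end{example}

\section{Conclusion}\label{sec:conclusion}

We proved the convergence theorem for BiCS by placing all pairs of successive or more distant iterates in one compact set that misses the diagonal. Working with atoms from the outset also gave a finite-dimensional proof that an exact oracle exists, and a convergence theorem for unbounded sample spaces whose hypotheses concern only the problem data. We did not revisit the column generation oracle of \cite{TZ}, whose analysis assumes equicontinuity and a tail bound for the reduced costs generated along a run. Deriving these properties from conditions on the data would be a useful further step.

\appendix
\section{Proof of Lemma~\ref{lem:atoms}: Finite-Support Reduction}\label{app:atoms}

The argument is classical and is given for completeness.

\begin{proof}
\textbf{Step 1: Finitely many atoms.} We claim that the mean $\bm\mu$ of an integrable random vector $\bm V$, with values almost surely in $S\subseteq\R^d$, belongs to $\operatorname{conv}S$. We use induction on $d$, the case $d=0$ being trivial. If $\bm\mu\notin\operatorname{conv}S$, separation gives $\bm u\ne\bm0$ with $\bm u^\top(\bm s-\bm\mu)\ge0$ for all $\bm s\in S$. The almost surely nonnegative variable $\bm u^\top(\bm V-\bm\mu)$ has mean zero. So $\bm V$ lies almost surely in the intersection of $S$ with a hyperplane, and the induction hypothesis gives $\bm\mu\in\operatorname{conv}S$, a contradiction.

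Apply the claim to $\bm V=(f,g_1,\dots,g_T)$, which is $\PP$-integrable by Assumption~\ref{as:reg}, with $S$ its range. We obtain a distribution $\sum_{i=1}^Np_i\delta_{\bm a_i}\in\Pc$ with positive weights and the same expectation of $f$ as $\PP$.

\medskip\noindent
\textbf{Step 2: At most $T+1$ atoms.} If $N>T+1$, there is a nonzero $\bm v\in\R^N$ with $\sum_iv_i=0$ and $\sum_iv_ig_t(\bm a_i)=0$ for all $t\in[T]$. Choose its sign so that $\sum_iv_if(\bm a_i)\ge0$. Since $\bm v$ has a negative entry, we can move the weights in direction $\bm v$ until one of them first vanishes. This preserves the total mass and the moments, and it does not decrease the expectation of $f$. Repeat until $N\le T+1$.
\end{proof}

\end{document}
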